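# A SHARP APPROXIMATION THRESHOLD FOR TRAFFIC LIGHT OPTIMIZATION WITH SHORT MINIMUM GREEN TIMES AND BOUNDED RED TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well traffic light programs for conservation laws on road networks can be optimized in polynomial time when green phases last at least $\tau$ and red phases at most $R$. We assume a concave flow function, road lengths and a horizon of at least one, and initial densities bounded away from vacuum and jam. Junctions have bounded size, any light may be turned red, and simultaneously green roads never merge. Dead ends are allowed. The answer depends on a load $\lambda$, the quotient of the compulsory green share $\tau/(\tau+R)$ and the largest flow share that all lights can sustain together. One linear program and a rounding step attain the fraction $1-\lambda-O(\tau+\tau/R)-\varepsilon$ of the optimal cumulative flow of the exact entropy solution. The constant is independent of network size and horizon. The running time is polynomial in the input length, the horizon, the road lengths, $1/R$, and $1/\varepsilon$. Conversely, the fraction $1-\lambda+\varepsilon$ is NP-hard to attain, so the threshold tends to $1-\lambda$ as $\tau\to0$ with $R\ge1$. Without a bound on red phases, the threshold is $1-\Theta(\tau)$ for small $\tau$. With any fixed, sufficiently large bound and unrestricted load, no constant fraction is attainable unless P = NP.

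**Key words.** traffic networks, conservation laws, mixed-integer optimal control, dwell time constraints, hardness of approximation

**AMS subject classifications.** 35L65, 49J20, 68Q17, 90B20, 90C11

## 1. Introduction.

The choice of traffic light programs for a network of Lighthill–Whitham–Richards roads [4] is a mixed-integer boundary control problem for nonlinear conservation laws [7]. Göttlich, Potschka, and Ziegler [8] approached it by partial outer convexification [18], in which a relaxed problem is solved and its solution is rounded. Their approximation lemma concerns a smoothed scheme on a fixed spatial grid, without flux maximization at the junctions. They leave open whether the original problem admits a tractable algorithm with a guarantee. They also single out minimum green and maximum red times as constraints under which their rounding error is no longer controlled a priori.

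Several related results are known. The Lax–Hopf formula [1, 6] describes the feasible boundary flows of a road by linear inequalities, which has been used to control real-valued boundary flows [14]. In the cell transmission model, convex relaxations can be realized by speed limits and ramp metering [5]. For on-off signals, Han et al. [9] estimate the error of an averaged model without spillback and show that convergence can fail with spillback. Cardaliaguet, Forcadel, and Monneau [3] homogenize periodic lights at junctions of three roads. Zeile, Robuschi, and Sager [21] bound the rounding error of controls under dwell times, and Ouyang et al. [15] obtain the ratio $0.785$ for offset optimization in a sinusoidal traffic model. None of these works determines the approximability of the problem in [8].

In this paper, we determine it for short minimum green times, under assumptions (A1)–(A3) below. The two timing constraints act very differently. A minimum green time $\tau$ costs a fraction of order $\tau$, however large the network and the horizon are. An additional maximum red time forces traffic through lights that the controller would like to keep closed. Its price is an explicit load $\lambda$, and our algorithm and our hardness result agree on this price, including the constant factor.

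The algorithm does not predict the response of the network to arbitrary fast switching. It only builds programs in which every green light discharges at full capacity, and these satisfy flux maximization automatically. To make room for rounding, it scales down a relaxed solution. Related devices are used for fluid relaxations in scheduling [2]. The hardness results exploit the remaining programs, in which a light is green but blocked by a full road.

## 2. Problem formulation.

We first specify the dynamics and the optimization problem, and then state the results.

### 2.1. Network dynamics.

The network is a directed graph with road set $E$ and inner junctions $V^{\rm io}$. Every road starts or ends at an inner junction. Roads that do not start at one are *entries* and form the set $E^{\rm in}$. Roads that end at one carry a light and form the set $E^{\rm sig}$. All roads outside $E^{\rm sig}$ are *exits* or *dead ends*.

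On road $i$, the density $\rho_i\in[0,1]$ is an entropy solution of

$$\partial_t\rho_i+\partial_xf(\rho_i)=0\quad\text{on }(0,T)\times(0,L_i),\qquad \rho_i(0,\cdot)=\rho_i^0. \tag{1}$$

A road $i\in E^{\rm sig}$ sends fractions $d_{ij}\ge0$ of its outflow to the roads $j$ leaving its junction, where $\sum_jd_{ij}=1$. We say that $i$ *feeds* $j$ if $d_{ij}>0$. At $v\in V^{\rm io}$, the set of green roads must belong to a family $\Omega_v$ of subsets of the incoming roads $\delta_v^{\rm in}$. We fix $f$, $\mu\in(0,\frac12]$, and $\Delta\in\mathbb N$ and assume the following.

**(A1)** The function $f$ is concave and 1-Lipschitz, with $f(0)=f(1)=0$ and a unique maximizer $\rho^*$. The number $\rho^*$ is rational, and $f$ maps rationals to rationals in polynomial time. We put $C=f(\rho^*)\le\frac12$.

**(A2)** We have $T\ge1$ and $L_i\ge1$. The initial and inflow densities are piecewise constant, and $\mu\le\rho_i^0\le1-\mu$. All data are rational.

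**(A3)** We have $|\delta_v^{\rm in}|\le\Delta$. The family $\Omega_v$ contains all singletons and is closed under taking subsets. No two roads in a member of $\Omega_v$ feed the same road.

Both flow functions used in [8] satisfy (A1). Assumption (A3) permits all lights to be red, a configuration that the $2\times2$ experiment of [8] omits.

A *program* consists of functions $A_i:[0,T]\to\{0,1\}$, $i\in E^{\rm sig}$, that have finitely many switches and respect the families $\Omega_v$. The value 1 means green. Since $f$ is not constant on any interval, entropy solutions have strong boundary traces [16]. We write $\bar\gamma_i=f(\rho_i(\cdot,0))$ and $\hat\gamma_i=f(\rho_i(\cdot,L_i))$. With demand $D(\rho)=f(\min\{\rho,\rho^*\})$ and supply $S(\rho)=f(\max\{\rho,\rho^*\})$, flux maximization under (A3) reads

$$\hat\gamma_i=A_i\min\Big\{D(\rho_i(\cdot,L_i)),\ \min_{j:\,d_{ij}>0}\frac{S(\rho_j(\cdot,0))}{d_{ij}}\Big\}\quad\text{for } i\in E^{\rm sig}. \tag{2}$$

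The remaining conditions are

$$\bar\gamma_j=\sum_id_{ij}\hat\gamma_i\ \text{ for } j\notin E^{\rm in},\qquad \hat\gamma_i=0\ \text{ on dead ends}, \tag{3}$$

$$\bar\gamma_i=\min\{D(\rho_i^{\rm in}),S(\rho_i(\cdot,0))\}\ \text{ on entries},\qquad \hat\gamma_i=D(\rho_i(\cdot,L_i))\ \text{ on exits}. \tag{4}$$

All of them are imposed for almost every $t$. In the model of [8], a dead end corresponds to a road that leads into a completely jammed loop.

### 2.2. The optimization problem.

Let $\tau\ge0$ and $R\in(0,\infty]$. A program is *feasible* if every red phase lasts at most $R$ and every green phase that touches neither $0$ nor $T$ lasts at least $\tau$. We denote by OPT the supremum, over feasible programs, of the objective of [8],

$$J=\sum_{i\in E}\int_0^T\!\!\int_0^{L_i}f(\rho_i)\,dx\,dt+\sum_{i\notin E^{\rm in}}\int_0^T\bar\gamma_i\,dt. \tag{5}$$

An algorithm *attains the ratio* $\alpha$ if it returns a feasible program with $J\ge\alpha\,{\rm OPT}$. *Polynomial time* means polynomial in the input length, $T$, $\sum_iL_i$, and $1/R$.

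### 2.3. Plans and the compulsory load.

Let $\Pi_v$ be the convex hull of the indicator vectors of the members of $\Omega_v$. By (A3), any nonnegative vector below a point of $\Pi_v$ lies in $\Pi_v$. A *plan* is a solution of (1) and (3) such that, almost everywhere,

$$(\hat\gamma_i/C)_{i\in\delta_v^{\rm in}}\in\Pi_v\ \text{ for } v\in V^{\rm io},\qquad \bar\gamma_i\le D(\rho_i^{\rm in})\ \text{ on entries}. \tag{6}$$

The solution belonging to a program is a plan. Hence the supremum $J^{\rm rlx}$ of (5) over all plans is at least OPT.

The *sustainable share* $\sigma$ is the supremum of all $\sigma'$ for which some plan has $\hat\gamma_i\ge\sigma'C$ almost everywhere, for all $i\in E^{\rm sig}$. It is positive by (14) below. The *compulsory load* is

$$\lambda=\frac1\sigma\cdot\frac{\tau}{\tau+R}.$$

It vanishes if $\tau=0$ or $R=\infty$.

**THEOREM 1.** *Assume* (A1)–(A3), *and let $B=2^\Delta+2\Delta+1$ and $K=10B/(\mu C)$. There is an algorithm that, given an instance and a rational $\varepsilon>0$ with*

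$$\alpha:=1-\lambda-K\tau(1+1/R)-\varepsilon>0,$$

*returns a feasible program with $J\ge\alpha J^{\rm rlx}\ge\alpha\,{\rm OPT}$. Its running time is polynomial, also in $1/\varepsilon$.*

**THEOREM 2.** *Let $f$ satisfy* (A1), *let $\mu\le\min\{\frac1{10},\rho^*,1-\rho^*\}$, and let $\Delta$ be at least a suitable absolute constant. There are $R_0,c_0>0$, depending only on $f$, such that the following holds for every fixed rational $\tau\in(0,\frac12]$. Unless* P = NP, *no polynomial-time algorithm attains, on all instances satisfying* (A2) *and* (A3),

(a) *the ratio $1-\lambda_0+\varepsilon$ when $R\ge1$ and $\lambda\le\lambda_0$, for any fixed rational $\lambda_0\in(0,1]$ and $\varepsilon>0$;*

(b) *any positive constant ratio when $R$ is a fixed rational number with $R\ge R_0$;*

(c) *the ratio $1-c_0\tau$ when $R=\infty$.*

Thus, if P ≠ NP, the supremum of the attainable ratios on the class in (a) lies in $[1-\lambda_0-2K\tau,\,1-\lambda_0]$. On the class in (c) it lies in $[1-K\tau,\,1-c_0\tau]$.

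## 3. Reformulation in vehicle counts.

Let $N_i$ be the Lipschitz function with $N_i(0,\cdot)=0$, $\partial_tN_i=f(\rho_i)$, and $\partial_xN_i=\rho_i^0-\rho_i$. It counts the cars that have passed $x$ by time $t$. We put $P_i=N_i(\cdot,0)$ and $Q_i=N_i(\cdot,L_i)$. A *count* is any nondecreasing $C$-Lipschitz function on $[0,T]$ that vanishes at $0$.

### 3.1. A single road.

We drop the road index. Let $m=\int_0^L\rho^0$ be the initial number of cars and $s=L-m$ the initial free space. For $u\ge0$ and $x,y\in[0,L]$ define

$$c(u;y,x)=\max_{\rho\in[0,1]}\Big\{uf(\rho)+\int_y^x(\rho^0(\xi)-\rho)\,d\xi\Big\},\qquad I(t,x)=\min_{y\in[0,L]}c(t;y,x).$$

The function $c$ is convex, nondecreasing, and $C$-Lipschitz in $u$, and 1-Lipschitz in $x$ and $y$. Moreover,

$$c(u;y,x)\ge\mu\max\{|x-y|,Cu\}, \tag{7}$$

$$c(u;0,L)=m,\quad c(u;L,0)=s\quad\text{for } u\le1, \tag{8}$$

$$c(u+u';y,x)-c(u;y,x)\ge(Cu'-L)^+\quad\text{for }u'\ge0. \tag{9}$$

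For (7), insert $\rho=0$, $\rho=1$, and the mean of $\rho^0$ between $y$ and $x$, and use $f(\rho)\ge C\min\{\rho,1-\rho\}$. Equation (8) follows from $f(\rho)\le\min\{\rho,1-\rho\}$. Convexity reduces (9) to $u=0$, where we insert $\rho=\rho^*$.

Given counts $P,Q$, let

$$U(t)=\min\Big\{I(t,L),\min_{0\le t'\le t}[P(t')+c(t-t';0,L)]\Big\},$$

$$W(t)=\min\Big\{I(t,0),\min_{0\le t'\le t}[Q(t')+c(t-t';L,0)]\Big\}.$$

Both functions are nondecreasing and Lipschitz. We use the following known result.

**LEMMA 3** (Lax–Hopf formula). *Two counts $P,Q$ are the boundary counts of an entropy solution of* (1) *if and only if*

$$Q\le U\quad\text{and}\quad P\le W. \tag{10}$$

*In this case the solution is unique, and*

$$N(t,x)=\min\Big\{I(t,x),\ \min_{0\le t'\le t}[P(t')+c(t-t';0,x)],\ \min_{0\le t'\le t}[Q(t')+c(t-t';L,x)]\Big\}. \tag{11}$$

This is the representation formula [1, 6] for the equation $\partial_t\varphi=f(-\partial_x\varphi)$ with $\varphi=N-\int_0^x\rho^0$, combined with the correspondence between viscosity and entropy solutions [13]; see also [3, Appendix A]. Condition (10) says that (11) attains the boundary values $P$ and $Q$. We call such counts *compatible*.

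We can now identify a plan with a collection $X=(P_i,Q_i)_{i\in E}$ of compatible counts whose derivatives satisfy (3) and (6). These conditions are linear, so the plans form a convex set. For any collection of counts we define

$$J(X)=\sum_i\int_0^{L_i}N_i(T,x)\,dx+\sum_{i\notin E^{\rm in}}P_i(T)$$

through (11). This concave function agrees with (5) on plans. With $\Lambda=\sum_i(L_i+1)$ and $\delta\ge0$,

$$X'\ge X-\delta\quad\Longrightarrow\quad J(X')\ge J(X)-\delta\Lambda. \tag{12}$$

By (7), $N_i(T,x)\ge\mu C\min\{1,x,L_i-x\}$. Integration gives

$$J(X)\ge\mu C\Lambda/8. \tag{13}$$

Finally, let $Q_i(t)=\mu Ct/(\Delta T)$ at all lights, with no flow into or out of the network. All resulting counts are at most $\mu\min\{Ct,1\}$, so they form a plan by (7). Therefore

$$\sigma\ge\mu/(\Delta T). \tag{14}$$

### 3.2. Dynamic constraints on the network.

The next lemma expresses the junction rule by counts. It is in the spirit of the continuous link transmission model [10, 12]. We include a proof for general concave $f$.

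**LEMMA 4.** *Fix a program. Compatible counts satisfying* (3) *describe a solution of* (1)–(4) *if and only if, almost everywhere,*

(i) *for $i\in E^{\rm sig}$, $Q_i'\le CA_i$, with equality if $Q_i<U_i$ and $P_j<W_j$ for all $j$ fed by $i$;*

(ii) *on entries, $P_i'\le D(\rho_i^{\rm in})$, with equality if $P_i<W_i$;*

(iii) *on exits, $Q_i'=C$ if $Q_i<U_i$.*

*Every program has exactly one solution.*

*Proof.* We first show that, on any road and for almost every $t$,

$$Q(t)<U(t)\ \Rightarrow\ \rho(t,L)\ge\rho^*,\qquad Q(t)=U(t)\ \Rightarrow\ \rho(t,L)\le\rho^*. \tag{15}$$

Put $G=N-\int_0^x(\rho^0-\rho^*)$, so that $\partial_xG=\rho^*-\rho$. Up to a constant, a term of (11) with base point $y$ contributes to $G(t,\cdot)$ the function

$$x\mapsto\max_\rho\{uf(\rho)-(x-y)(\rho-\rho^*)\}.$$

This function is convex and minimal at $x=y$.

If $Q(t)<U(t)$, only the last group of terms in (11) is active near $(t,L)$. Then $G$ is nonincreasing in $x$ there, which gives the first implication.

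If $Q(t)=U(t)$ and a term with $y<L$ attains $U(t)$, then $G(t,x)\le G(t,L)$ for $x\in[y,L]$. So the means of $\rho(t,\cdot)$ over $(x,L)$ are at most $\rho^*$. Along a sequence $x\to L$, they converge to the trace for almost every $t$. In the remaining case, $Q(t)=c(t;L,L)=Ct$. The times with $Q(t)=Ct$ form an interval on which the trace equals $\rho^*$ almost everywhere. This proves (15).

By (15), the demand equals $C$ where $Q<U$ and equals $Q'$ where $Q=U$. By the symmetric argument, the supply equals $C$ where $P<W$ and equals $P'$ where $P=W$. Hence (2) and (4) imply (i)–(iii).

Conversely, $Q'$ never exceeds the demand, and $P'$ never exceeds the supply. While $i$ is green, (A3) gives $P_j'=d_{ij}Q_i'$ for all $j$ fed by $i$. Thus "$\le$" holds in (2). Equality follows from (i) if no constraint is active, and from the active constraint otherwise. The same reasoning yields (4).

For existence and uniqueness, let $i$ be green on $[t_0,t_1]$ and put

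$$Z(t)=\min\Big\{U_i(t),\ \min_{j:\,d_{ij}>0}\Big[Q_i(t_0)+\frac{W_j(t)-P_j(t_0)}{d_{ij}}\Big]\Big\}.$$

The conditions on $Q_i$ are $Q_i\le Z$ and $Q_i'\le C$, with $Q_i'=C$ where $Q_i<Z$. This is Skorokhod's reflection problem [19]. Its unique solution is

$$Q_i(t)=\min\Big\{Q_i(t_0)+C(t-t_0),\ \min_{t_0\le t'\le t}[Z(t')+C(t-t')]\Big\}, \tag{16}$$

which is nondecreasing because $Z$ is. Analogous formulas hold at entries and exits.

If $t_1-t_0\le1$, then (8) shows that all $U_i$ and $W_i$ on $[t_0,t_1]$ are determined by the counts up to $t_0$. We conclude by induction over finitely many such intervals on which the program and the inflows are constant. ∎

## 4. Computation of near-optimal programs.

We now prove Theorem 1. Set

$$\beta=\tau+\frac{\varepsilon}{2K(1+T/R)},\qquad \eta=\beta\Big(1+\frac1R\Big),\qquad \theta=1-\frac{2B\eta}{\mu},\qquad p=\Big\lfloor\frac R\beta\Big\rfloor+1,\qquad h=\frac{C\beta\eta}2,$$

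with $1/p=0$ if $R=\infty$. The algorithm has three steps.

1. **Discretize** the set of plans with mesh size $h$.
2. Stage I: **Maximize** $J$ subject to the minimum flow $C/(\theta p)$ at every light.
3. Stage II: **Scale** the solution by $\theta$ and **round** it on slots of length $\beta$.

We have $\eta\le\tau(1+1/R)+\varepsilon/(2K)$ and $1/p\le\beta/R\le\eta$. From $\lambda<1$ and (14) we obtain

$$\frac1{p\sigma}\le\lambda\Big(1+\frac\tau R\Big)+\frac{\Delta\varepsilon}{2K\mu}\le\lambda+\eta+\frac\varepsilon2.$$

Since $2B/\mu+1+8B/(\mu C)\le K$, it follows that

$$\theta-\frac1{p\sigma}-\frac{8B\eta}{\mu C}\ \ge\ 1-\lambda-K\eta-\frac\varepsilon2\ \ge\ \alpha>0. \tag{17}$$

In particular, $\theta>0$, $\beta\le\eta<1$, and $p>2\Delta$.

### 4.1. Stage I: The linear program.

**LEMMA 5.** *One can compute in polynomial time piecewise linear counts $\tilde X$ that satisfy* (3), (6), *and $\tilde Q_i'\ge C/(\theta p)$ for $i\in E^{\rm sig}$, such that*

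$$\tilde Q_i\le\tilde U_i+2h,\qquad \tilde P_i\le\tilde W_i+2h,\qquad \theta J(\tilde X)\ge\Big(\theta-\frac1{p\sigma}\Big)J^{\rm rlx}-7h\Lambda.$$

*Proof.* Choose grids in time and space with mesh size at most $h$, such that the time grid contains the jumps of the inflows. By sampling $\rho$ and $y$, compute rational upper approximations of $c$ and $I$ at the grid points, with error at most $h$.

The unknowns are counts that are linear on each time cell. We impose (3), (6), and the minimum flow on their slopes. We impose the inequalities contained in (10) for grid times $t'\le t$, using the approximate values of $c$ and $I$.

The objective $\tilde J$ arises from $J$ in the same way: we restrict (11) to grid times, use the approximate values, and replace the integral by a Riemann sum. With one auxiliary variable for each minimum, this is a linear program of polynomial size. Since $N_i(T,\cdot)$ is 1-Lipschitz, $|\tilde J-J|\le3h\Lambda$.

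For arbitrary $t'\le t$, round both times down to the grid. Every feasible point then satisfies

$$\tilde Q(t)\le\tilde P(t')+c(t-t';0,L)+h+2Ch.$$

The other inequalities in (10) are treated alike. This gives the tolerance $2h$.

Let $X^0$ be any plan. By (17) we can choose $\sigma'<\sigma$ with $\xi:=1/(\theta p\sigma')\in[0,1)$. Let $X^1$ be a plan whose flows through all lights are at least $\sigma'C$. The plan $(1-\xi)X^0+\xi X^1$ has the required minimum flow, and its value is at least $(1-\xi)J(X^0)$ by concavity. Its linear interpolant is feasible for the linear program and differs from it by at most $h$. By (12), an optimal solution therefore satisfies

$$J(\tilde X)\ge(1-\xi)J(X^0)-7h\Lambda.$$

We take the supremum over $X^0$ and let $\sigma'\to\sigma$. ∎

### 4.2. Stage II: Reconstruction of a feasible program.

Fix a junction $v$. The vector with entries $\theta\tilde Q_i'/C-1/p$ is nonnegative and thus lies in $\theta\Pi_v$. On each time cell we compute multipliers $\omega_a\ge0$, $a\in\Omega_v$, with

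$$\frac{\theta\tilde Q_i'}{C}=\frac1p+\sum_{a\ni i}\omega_a,\qquad\sum_a\omega_a\le\theta.$$

We divide time into slots of length $\beta$, grouped into blocks of $p$ slots. The last $\Delta$ slots of each block are *reserved*. Each light receives one fixed position among them and is green alone there. For $R=\infty$, no slots are reserved.

The other slots are *free* and are assigned by a one-sided variant of sum-up rounding [18]. The *credit* of $a$ at time $t$ is $\int_0^t\omega_a$ minus the time given to $a$ in free slots up to $t$. At the start of a free slot, we give the slot to any configuration with credit at least $\beta$, if there is one. All lights are red in unassigned slots.

Green phases are unions of slots, possibly cut at $T$. Red phases last at most $(p-1)\beta\le R$. So the resulting program $A$ is feasible.

Define counts $X$ by $Q_i(t)=C\int_0^tA_i$ at the lights and by (3). On entries put $P_i(t)=\theta(\tilde P_i(t)-\tilde P_i(\beta))^+$, and define $Q_i$ on exits in the same way.

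**LEMMA 6.** *The counts $X$ are compatible, and componentwise*

$$-CB\beta\le X(t)-\theta\tilde X(t)\le C\Delta\min\{\beta,\eta t\}. \tag{18}$$

*The counts of the solution belonging to $A$ are at least $X$.*

*Proof.* Credits are never negative. Given $t$, let $t_0\le t$ be the last start of a slot at which all credits at the junction were below $\beta$. Every free slot starting in $(t_0,t]$ is assigned. Reserved slots cover at most $\Delta(t-t_0)/p+\Delta\beta$ of $[t_0,t]$. Since $\theta+\Delta/p\le1$, the total credit at time $t$ is at most

$$2^\Delta\beta+\theta(t-t_0)-\Big[(t-t_0)-\beta-\frac{\Delta(t-t_0)}p-\Delta\beta\Big]\le(2^\Delta+\Delta+1)\beta.$$

The reserved green time of a light up to $t$ differs from $t/p$ by at most $\beta$. It is also at most $2t/p$, because $p>2\Delta$. This proves (18) for the counts $Q_i$ at lights. It follows for $P_j=\sum_id_{ij}Q_i$ because $\sum_id_{ij}\le\Delta$ and, by (A3), $\sum_{i\in a}d_{ij}\le1$ for each configuration $a$. For the remaining counts it is immediate.

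All counts vanish on $[0,\beta]$, so we only need to verify (10) for $t>\beta$. Lemma 5, (18), and (7) give

$$Q(t)-P(t')\le\theta c(t-t';0,L)+2h+C(B+\Delta)\beta\le c(t-t';0,L),$$

since $2h+C(B+\Delta)\beta\le2B\eta=(1-\theta)\mu$. Using $2h\le C\eta t$, we also get

$$Q(t)\le\theta I(t,L)+(1+\Delta)C\eta t\le\theta I(t,L)+(1-\theta)\mu Ct\le I(t,L).$$

Thus $Q\le U$. The proof of $P\le W$ is symmetric.

On each entry, now replace $P_i$ by the solution of the reflection problem in Lemma 4(ii). By the analogue of (16), this is the largest count with $P_i'\le D(\rho_i^{\rm in})$ and $P_i\le W_i$. The replacement leaves $W_i$ unchanged and can only increase $U_i$, so compatibility persists. Treat the exits likewise. Condition (i) holds because $Q_i'=CA_i$. By Lemma 4, we have obtained the solution belonging to $A$. ∎

*Proof of Theorem 1.* Concavity and $J(0)\ge0$ imply $J(\theta\tilde X)\ge\theta J(\tilde X)$. By (12) and Lemmas 5 and 6, the program $A$ has value at least

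$$\Big(\theta-\frac1{p\sigma}\Big)J^{\rm rlx}-(7h+CB\beta)\Lambda.$$

Here $7h+CB\beta\le B\eta$. The assertion follows from (13) and (17). ∎

**Discussion of the guarantee.** For $\tau=0$, Theorem 1 is an approximation scheme and shows ${\rm OPT}=J^{\rm rlx}$. In general, (14) gives $\lambda\le\Delta T\tau/(\mu R)$.

The load need not grow with $T$, however. Suppose that there are no dead ends and that constant flows $q_i\in[\sigma_0C,\mu C/\Delta]$ satisfy (3) and the inflow bounds. Then $P_i=Q_i=q_it$ is a plan by (7), and $\sigma\ge\sigma_0$ on every horizon.

## 5. Hardness results.

In our constructions, at most one light per junction may be green, and initial densities equal $\rho^*$ unless stated otherwise. A *store of size* $H$ is a dead end with initial free space $H$. We need two consequences of (16).

**LEMMA 7.** *Let all road lengths be at most $L$, put $\Theta=2L/C$, and let light $i$ be green on $[t_0,t_1]$.*

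(a) *If $t_1-t_0\ge\Theta$, the light passes at least*

$$\min\Big\{\text{cars on } i,\ \min_{j:\,d_{ij}>0}(\text{free space on } j)/d_{ij}\Big\}$$

*cars, where all quantities are taken at $t_0$. Likewise, within time $\Theta$ an exit releases at least the cars it holds, and an entry with inflow density $\rho^*$ admits at least its free space.*

(b) *Suppose that $\rho_i^0\ge\rho^*$ and $Q_i(t_1)<m_i$, and that $\rho_j^0\le\rho^*$ and $P_j(t_1)<s_j$ for all $j$ fed by $i$. Then the light passes $C(t_1-t_0)$ cars.*

*Proof.* (a) Let $t\ge t_0$. A term of $U_i(t)$ with $t'\ge t_0$ is at least $P_i(t_0)+m_i$, which is $Q_i(t_0)$ plus the number of cars on $i$. By (9) and (10), every other term is at least $Q_i(t_0)+(C(t-t_0)-L)^+$. The same argument applies to $W_j$.

If $\nu\le L$ denotes the asserted bound, we obtain $Z(t)-Q_i(t_0)\ge\min\{\nu,C(t-t_0)-L\}$. Now (16) and $C\Theta-L=L$ give the claim. Entries and exits are analogous.

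(b) Inserting $\rho=\rho^*$ in $c$ shows that $U_i(t)\ge\min\{Ct,m_i\}$ and $W_j(t)\ge\min\{Ct,s_j\}$. Hence $Z(t)\ge\min\{Q_i(t_0)+C(t-t_0),z\}$ for a constant $z>Q_i(t_1)$. We apply (16) again. ∎

### 5.1. Maximum red times.

We prove Theorem 2(a) and (b). The reduction is from satisfiability with at most three literals per clause and at most two occurrences of each literal, which is NP-complete [20].

The idea is as follows. Each clause has a small reserve of road space that a large, late stream of traffic will need. Compulsory green phases use up this reserve unless the responsible light is blocked, and it can be blocked only by satisfying the clause.

**The network.** Let the formula have $n$ clauses, where $n$ may be assumed large. Let $H\ge1$ be a constant to be chosen, and put

$$M=n^2,\qquad \ell=\frac{25H}{\min\{\rho^*,1-\rho^*\}},\qquad\Theta=\frac{2\ell}C,\qquad T'=6\Theta(n+2)M.$$

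The horizon is $T=T_1+T'$ with some $T_1\ge2\Theta$, and $R\ge6\Theta$. Constants in $O(\cdot)$ are independent of the formula.

* Each variable has a junction with two incoming *literal roads*, which are entries of length $\ell$ with zero inflow. Each literal road sends one third of its flow to a common store of size $8H$, and one third to each of its own two *connectors*.
* A connector has initial density $\min\{\frac1{10},\rho^*\}$ and holds $H$ cars, so its free space is at least $9H$. Each occurrence of a literal uses one of its connectors, which ends at the junction of the clause. There it feeds only its own store of size $7H$, called a *plug*. Unused connectors are dead ends.
* Each clause junction has an outgoing store of size $H$, the *reserve*. It also has an incoming *side road*, an entry of length $\ell$ with zero inflow. The side road sends the fraction $1/M$ to each plug of the clause and the rest to the reserve.
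* A main line $w_0,\dots,w_n$ of roads of length $\ell$ passes through all clause junctions. At each of them, the fraction $1/M$ turns into the reserve and the rest continues. The inflow density of the entry $w_0$ is $0$ before $T_1$ and $\rho^*$ afterwards. The road $w_n$ is an exit.

All lengths lie in $[1,\ell]$, and junctions have at most five incoming roads.

Put $F=P_{w_0}(T)$. Each main road holds at most $\ell$ cars, and each reserve absorbs at most $H$. So $N_i(T,x)=F+O(n)$ along the main line. On all other roads, $N_i(T,x)=O(1)$. Consequently,

$$J=\big((n+1)\ell+n\big)\big(F+O(n)\big). \tag{19}$$

**LEMMA 8.** *If the formula is satisfiable, some feasible program has $F\ge MH-O(n)$.*

*Proof.* On $[0,\Theta]$, give green to the true literal roads. By Lemma 7(a), each passes $24H$ cars, after which its connectors hold $9H$ cars each. On $[\Theta,2\Theta]$, give green to one true connector per clause. This fills its plug, so the side road can never pass a car.

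From then on, serve the lights of each junction cyclically, for time $\Theta\ge\tau$ each. No red phase exceeds $6\Theta$, so the program is feasible.

If some reserve has free space below $\ell/M$ at time $T$, then more than $MH-\ell$ cars have passed the main light there, and we are done. Otherwise, the reserves never determine the minimum in Lemma 7(a).

Consider a window of length $6\Theta$ in $[T_1,T]$. It contains a complete green phase of every light. We claim that one of the $n+2$ counts $P_{w_0},Q_{w_0},\dots,Q_{w_n}$ grows by at least $\ell/4$ in this window.

Suppose not. Then the number of cars on each main road stays within $\ell/4$ of its value at the start of the window. By Lemma 7(a), $w_0$ is more than half full at the start. If $w_{l-1}$ is more than half full at the start, it holds more than $\ell/4$ cars when its green phase begins. At that moment $w_l$ must have free space below $\ell/4$, so $w_l$ is also more than half full at the start. By induction, $w_n$ is more than half full and releases more than $\ell/4$ cars, a contradiction.

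There are $(n+2)M$ disjoint windows. Hence one of the counts reaches $M\ell/4\ge MH$, and the assertion follows. ∎

**LEMMA 9.** *From any feasible program, one can compute in polynomial time a truth assignment with the following property. If it violates a clause, then*

$$F\le M\Big(H-\Big(1-\frac3M\Big)C\tau\Big\lfloor\frac{T_1}{\tau+R}\Big\rfloor\Big)^++O(n). \tag{20}$$

*Proof.* The two literal roads of a variable pass at most $24H$ cars together. By Lemma 7(b), each discharges at rate $C$ whenever it is green, until their common store is full. Their totals can thus be read off the program. We make a literal true if its road passes more than $12H$ cars, and assign the remaining variables arbitrarily.

Consider a violated clause. Its side road passes at most $2H$ cars, since at least half of them enter the reserve. Each plug therefore receives at most $4H+H+2H/M<7H$ cars and is never full. By Lemma 7(b), the side road discharges at rate $C$ whenever it is green, until the reserve is full.

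Every window of length $\tau+R$ contains green time at least $\tau$. Otherwise it would contain no green phase in its interior, and hence a red interval longer than $R$. So the free space of the reserve at time $T_1$ is at most the positive part in (20).

The main light of this clause passes $O(n)$ cars before $T_1$. Afterwards, it passes at most $M$ times that free space. This proves (20). ∎

*Proof of Theorem 2(a).* Fix an integer $k\ge2$ with $1/k<\varepsilon$ and $H:=C\tau k/\lambda_0\ge1$. Put $R=T'$ and $T=k(\tau+R)$, so that $T_1\ge(k-1)(\tau+R)$ and $T=O(n^3)$.

We first check the load. Let $\sigma'=\tau/((\tau+R)\lambda_0)$. Take $Q_i(t)=\sigma'Ct$ at all lights, with no flow into or out of the network. Every light passes $H$ cars in total, and its road initially holds at least that many. Each reserve receives at most $H$ cars. Every other road receives at most $2H$ cars, which is less than its free space. For large $n$, all slopes are at most $\mu C$, and $5\sigma'\le1$. By (7) and (8), these counts form a plan. Thus $\sigma\ge\sigma'$ and $\lambda\le\lambda_0$.

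With our parameters, (20) gives

$$F\le MH(1-\lambda_0+1/k)+O(n).$$

Suppose the formula is satisfiable and $n$ is large. By (19), Lemma 8, and $M=n^2$, a program with $J\ge(1-\lambda_0+\varepsilon){\rm OPT}$ exceeds this bound. Lemma 9 then produces a satisfying assignment. ∎

*Proof of Theorem 2(b).* Take $H=1$, $R_0=6\Theta$, and $T_1=\lceil2/(C\tau)\rceil(\tau+R)$. Then (20) gives $F=O(n)$, whereas satisfiable formulas admit $F\ge n^2-O(n)$. We conclude as before. ∎

### 5.2. Minimum green times.

*Proof of Theorem 2(c).* We use the following theorem of Petrank [17], which sharpens [11]. There are constants $b$ and $\varepsilon_0>0$ such that, for systems of triples on $n$ elements with each element in at most $b$ triples, it is NP-hard to distinguish two cases:

* there is a perfect matching;
* every matching leaves at least $\varepsilon_0n$ elements uncovered.

**The network.** Put $q=C\tau\le\frac14$. Each element has a junction whose only outgoing road is a store of size 1. Its incoming roads are connectors of length $1/\rho^*$, each with one unit of cars and free space $s=1/\rho^*-1$. There is one connector for each triple containing the element. There are also two auxiliary connectors, with *targets* $q/2$ and $1-3q/2$.

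Each triple has an entry that feeds its three connectors equally. Each auxiliary connector with target $y$ has an entry that sends half of its flow to this connector and half to a store of size $s+y$. All entries have length $\ell=3/(\rho^*)^2$ and inflow density $\rho^*$, so they initially hold $3(s+1)$ cars. The lengths are bounded in terms of $f$. With the corresponding $\Theta$ from Lemma 7, put $T=1/C+1+2\Theta$.

**The objective.** For $i\notin E^{\rm in}$, let $g_i$ be the free space at time $T$, and put $g=\sum_ig_i$. On every road,

$$N_i(T,x)\le Q_i(T)+(1-\rho^*)(L_i-x),$$

with equality if the road is full at time $T$. The connectors pass at most $n$ cars in total, and the entries pass $\sum_{i\notin E^{\rm in}}s_i-g$. Hence $J\le J_{\max}-g$, where

$$J_{\max}=\frac{1-\rho^*}2\sum_iL_i^2+(\ell+1)\sum_{i\notin E^{\rm in}}s_i+\Big(\frac1{\rho^*}+1\Big)n.$$

Moreover, $J=J_{\max}$ if all roads are full at time $T$. We have $J_{\max}\le c_1n$ with $c_1$ depending only on $f$.

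**A perfect matching gives ${\rm OPT}=J_{\max}$.** At each element, serve the large auxiliary connector for time $(1-3q/2)/C$. Then serve the connector of the matched triple and the small auxiliary connector, for time $\tau$ each. By Lemma 7(b), they pass $1-3q/2$, $q$, and $q/2$ cars, and the store is full.

The roads fed by any one entry now have equal free space, at most $s+1$. Give green to all entries during the final period of length $2\Theta$. By Lemma 7(a), they fill these roads in its first half and fill up themselves in its second half.

**A good program gives a large matching.** Take any feasible program and put $x_i=Q_i(T)$ for each connector. By Lemma 7(b), connectors discharge at rate $C$ when green, until their store is full. So the $x_i$ can be computed from the program.

Among the green phases at an element during which cars pass, all but the first and the last pass at least $q$ cars. Thus at most two connectors per element have $0<x_i<q$.

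Select a triple if, at each of its three elements, it is the only triple whose connector has $x_i>q/2$. The selected triples form a matching.

Call an element *good* if $g_i<q/12$ for all its connectors and its three stores. For a connector, $g_i=s+x_i-P_i(T)$. Hence $x_i-x_{i'}=g_i-g_{i'}$ for two connectors of the same triple. For an auxiliary connector with target $y$ and associated store $j$, we likewise get $x_i-y=g_i-g_j$.

At a good element, the small auxiliary connector therefore has $0<x_i<q$, and the values of the triple connectors sum to a number in $(3q/4,5q/4)$. At most one of these values lies in $(0,q)$. So one of them exceeds $3q/4$, and all others are below $q/2$. If the other two elements of the corresponding triple are good as well, its values there exceed $3q/4-q/12>q/2$, and the triple is selected.

An element is thus covered if it and all elements sharing a triple with it are good. At most $12g/q$ elements are not good, so at most $12(2b+1)g/q$ are uncovered.

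Suppose that a perfect matching exists and $J\ge(1-c_0\tau){\rm OPT}$. Then $g\le c_0c_1\tau n$, and our matching leaves at most $12(2b+1)c_0c_1n/C$ elements uncovered. For $c_0<\varepsilon_0C/(12(2b+1)c_1)$, this distinguishes Petrank's two cases. ∎

All constructions in this section satisfy (A3) with $\Delta=\max\{5,b+2\}$.

## 6. Conclusion.

Under (A1)–(A3), the traffic light problem of [8] admits a two-stage method with a guarantee for the undiscretized dynamics, including flux maximization and both timing constraints. Unless P = NP, the loss $\lambda$ caused by maximum red times cannot be reduced, and the loss caused by minimum green times is optimal up to a constant factor.

We have not optimized $K$, and the bound is not informative for the value $\tau=0.3$ used in the experiments of [8]. Our hard instances contain dead ends, so better ratios may be possible on networks in which all traffic can reach an exit. Nonconcave flow functions, simultaneous green phases for merging roads, and junctions that forbid the all-red configuration are not covered.
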